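\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\heading}[1]{\par\vspace{.25in}\noindent\textbf{#1}\par\nopagebreak\medskip\noindent}
\newcommand{\subheading}[1]{\par\vspace{.2in}\noindent\textsf{#1}\par\nopagebreak\medskip\noindent}
\begin{document}

\begin{center}
{\Large A Short Proof of Asymptotic Normality for the Adaptive LASSO\\[4pt]
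in Linear Models with Multiple Change Points}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\bf Abstract} The coefficients of a regression model often shift over
the course of a long data sequence. Shi, Wu and Jin (2011) estimated such shifts
by cutting the sequence into short segments and applying the adaptive LASSO, and
their main theorem asserts that the estimates are asymptotically normal. In this
article the limit law is derived, under the same rate and moment conditions, in
two steps: (1) the first order conditions determine the relevant coefficients up
to the $L_1$-norm of the irrelevant ones; (2) one comparison with the true
parameter shows that this norm is negligible. No argmin theorem, restricted
eigenvalue bound, dual witness or selection consistency is needed. The published
statement requires a correction, because its covariance matrix leaves out the
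baseline coefficients. We prove the formula with these coefficients included, and
we prove the printed formula when they are known. Consistent selection of the
segments containing the change points follows with no further condition.

\medskip
\noindent KEY WORDS: Adaptive LASSO; Basic inequality; Change point; Oracle
property; Segmentation.

\heading{1. Introduction}%
A linear model fitted to a long sequence of observations is trustworthy only if
its coefficients stay the same along the sequence. When they do not, one needs to
know where they change, by how much, and how precisely these amounts can be
estimated. The classical theory can be found in Cs\"org\H{o} and Horv\'ath (1997).

With several change points, penalized least squares is an attractive alternative
to exhaustive search (see Harchaoui and L\'evy-Leduc (2008) and Qian and Su (2016)
among others). Shi, Wu and Jin (2011), hereafter SWJ, combined it with a
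segmentation of the data. Related procedures are given in Jin, Shi and Wu (2013)
and Li and Jin (2018). The model of SWJ is
\begin{equation}\label{model}
y_i=\bx_i^T\Big[\bbeta+\sum_{k=1}^{K}\bdelta_kI(i>a_k)\Big]+\varepsilon_i,
\qquad i=1,\ldots,n,
\end{equation}
with nonrandom predictors $\bx_i\in\mathbb{R}^q$, which may depend on $n$,
baseline coefficients $\bbeta$, and a fixed number $K\geqslant1$ of changes
$\bdelta_k\neq\bzero$. Each regime takes up a positive fraction of the sample,
that is,
\[
a_k/n\to\tau_k,\qquad 0=\tau_0<\tau_1<\cdots<\tau_K<\tau_{K+1}=1 .
\]
Our subject is the main theorem of SWJ, their Theorem 3, which gives the limit
law of the adaptive LASSO estimates of $\bdelta_1,\ldots,\bdelta_K$. What makes
it difficult is that the number of parameters diverges while adjacent columns of
the design become collinear.

Three methods are in use for problems of this kind. SWJ follow Knight and Fu
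(2000) and Zou (2006): they find the pointwise limit of a convex criterion and
pass to its minimizer. This passage is standard in fixed dimension, but in growing
dimension it needs a further argument, which they do not give. The second method
first proves selection consistency. It constructs a candidate on the true support,
certifies it by the Karush--Kuhn--Tucker conditions, and excludes other minimizers
(Huang, Ma and Zhang (2008), Wainwright (2009), Zhou, van de Geer and B\"uhlmann
(2009); see also Fan, Xue and Zou (2014)). The third method is the closest to
ours. It compares the criterion at the estimator and at the true parameter, and
bounds the quadratic term of this ``basic inequality'' from below by a restricted
eigenvalue. In this way van de Geer, B\"uhlmann and Zhou (2011) obtain error
bounds for the weighted LASSO.

Our observation is that the quadratic term can simply be discarded. The first
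order conditions on the true support, which are needed for the limit law in any
case, do its work. The proof then consists of two linear inequalities,
(\ref{one}) and (\ref{two}) below, that hold for every minimizer. Neither
inequality is new in kind. The second is the basic inequality, and the first
bounds a remainder by an $L_1$-norm as in the analysis of the desparsified LASSO
(van de Geer, B\"uhlmann, Ritov and Dezeure (2014)). The simplification is that
these two suffice.

Section 2 describes the estimator and states the results. Section 3 shows by two
examples that the statement of SWJ has to be corrected in one respect and made
precise in another. Section 4 concludes, and all proofs are in the appendix.

We write $|\bv|$, $\|\bv\|$ and $\|\bv\|_\infty$ for the $L_1$-, $L_2$- and
$L_\infty$-norms of a vector. Long vectors and matrices are divided into blocks
of size $q$, numbered from $0$. Thus $\bv_r$ is block $r$ of $\bv$, and for sets
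$\cA$, $\cN$ of block numbers, $\bv_\cA$, $X_\cA$ and $G_{\cA\cN}$ are the
corresponding subvector, set of columns and submatrix. Limits are taken as
$n\to\infty$, and $C$ is a constant that does not depend on $n$.

\heading{2. Segmentation and Adaptive LASSO Estimation}%
Following SWJ, cut the data into $p_n+1$ segments, where $p_n\to\infty$. The last
$p_n$ of them have length $m=\lfloor n/(p_n+1)\rfloor$, and the first has length
between $m$ and $c_0m$ for a constant $c_0$. In particular,
\begin{equation}\label{np}
n/p_n\leqslant(1+c_0)m .
\end{equation}
The cut points are $t_0=0$ and $t_r=n-(p_n-r+1)m$ for $r=1,\ldots,p_n$. Let $X_r$
be the $n\times q$ matrix with $i$th row $\bx_i^TI(i>t_r)$, and put
$X=(X_0,X_1,\ldots,X_{p_n})$.

For large $n$ there are $1\leqslant r_1<\cdots<r_K\leqslant p_n$ with
$t_{r_k}\leqslant a_k<t_{r_k}+m$. Set $r_0=0$ and
\[
\cA_c=\{r_1,\ldots,r_K\},\qquad \cA=\{0\}\cup\cA_c,\qquad
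\cN=\{1,\ldots,p_n\}\setminus\cA_c .
\]
The true parameter $\btheta^*$ has blocks $\btheta^*_0=\bbeta$,
$\btheta^*_{r_k}=\bdelta_k$ for $k\geqslant1$, and $\btheta^*_\cN=\bzero$. Then
(\ref{model}) reads
\[
\by=X\btheta^*+\bx_\omega+\beps,\qquad
\bx_\omega(i)=-\sum_{k=1}^K\bx_i^T\bdelta_kI(t_{r_k}<i\leqslant a_k),
\]
where $\bx_\omega$ is the error made by moving each change point to a cut point.
The conditions on the predictors and errors are those of SWJ.

\noindent{\bf Assumption C1.}\quad There is a positive definite matrix $W$ such
that $(t-s)^{-1}\sum_{i=s}^t\bx_i\bx_i^T\to W$ whenever $t-s\to\infty$.

\noindent{\bf Assumption C2.}\quad The errors $\varepsilon_1,\varepsilon_2,\ldots$
are i.i.d., $E\varepsilon_1=0$ and $E\varepsilon_1^2=\sigma^2<\infty$.

\subheading{2.1. Estimate $\btheta^*$ by the adaptive LASSO}%
Given $\nu>0$, $\lambda_n>0$ and initial estimators
$\tilde\bd_1,\ldots,\tilde\bd_{p_n}$, let $\breve\btheta$ be any measurable
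minimizer of
\begin{equation}\label{crit}
Q(\btheta)=\|\by-X\btheta\|^2+
\lambda_n\sum_{r=1}^{p_n}\frac{|\btheta_r|}{|\tilde\bd_r|^{\nu}} .
\end{equation}
If $\tilde\bd_r=\bzero$, block $r$ has infinite weight and is held at $\bzero$.
The initial estimators may depend on the data in any way, subject to the following
condition.

\noindent{\bf Assumption C3.}\quad For some $c_1>0$,
$\min_{r\in\cA_c}|\tilde\bd_r|\geqslant c_1$ with probability tending to one, and
$\max_{r\in\cN}|\tilde\bd_r|=O_p(1/\sqrt m)$.

\emph{Remark 1.} SWJ write the second requirement as
$|\tilde\bd_r|=O_p(1/\sqrt m)$ for $r\notin\cA_c$. It has to be understood as a
bound on the maximum, since otherwise the theorem fails; see Subsection 3.2.

\subheading{2.2. Limiting behavior of the estimator}%
Define the Gram matrix, the score and the limiting matrix by
\[
G=\frac{X^TX}{n},\qquad \bz=\frac{X^T(\bx_\omega+\beps)}{\sqrt n},\qquad
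\cW_\cA=\Big((1-\max(\tau_j,\tau_k))\,W\Big)_{j,k=0}^K .
\]
Deleting block row and block column $0$ from $\cW_\cA$ gives the matrix
$\cW_{\cA_c}$ of SWJ (their (A.4)). The next lemma plays the role of their Lemmas
1--3 and is proved from scratch in Appendix A.1.

\emph{Lemma 1.} Let Assumptions C1--C2 hold and $m/\sqrt n\to0$. Then
\begin{enumerate}
\item[(i)] the entries of $G$ are uniformly bounded, $G_{\cA\cA}\to\cW_\cA$, and
$\cW_\cA$ is positive definite;
\item[(ii)] $\|\bz\|_\infty=O_p(1)$ and $\bz_\cA\to_dN(\bzero,\sigma^2\cW_\cA)$.
\end{enumerate}

We can now state Theorem 3 of SWJ in its correct form.

\emph{Theorem 1.} Let Assumptions C1--C3 hold, and let
\begin{equation}\label{rates}
\lambda_n/\sqrt n\to0,\qquad m/\sqrt n\to0,\qquad
\lambda_n(n/p_n)^{\nu/2}/\sqrt n\to\infty .
\end{equation}
Then
\begin{equation}\label{main}
\sqrt n\,(\breve\btheta_\cA-\btheta^*_\cA)\to_d
N(\bzero,\sigma^2\cW_\cA^{-1}).
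\end{equation}
If instead $\bbeta$ is known and (\ref{crit}) is minimized subject to
$\btheta_0=\bbeta$, then (\ref{main}) holds with $\cA_c$ in place of $\cA$.

\emph{Corollary 1.} Under the conditions of Theorem 1, the unconstrained minimizer
satisfies
\begin{equation}\label{marg}
\sqrt n\,(\breve\btheta_{\cA_c}-\btheta^*_{\cA_c})\to_d
N\Big(\bzero,\ \sigma^2\cW_{\cA_c}^{-1}
+\frac{\sigma^2}{\tau_1}\,\mathrm{diag}(W^{-1},0,\ldots,0)\Big)
\end{equation}
and
\begin{equation}\label{sel}
P\big(\{r\geqslant1:\ \breve\btheta_r\neq\bzero\}=\cA_c\big)\to1 .
\end{equation}

\emph{Remark 2.} SWJ print the limit $N(\bzero,\sigma^2\cW_{\cA_c}^{-1})$ for the
unconstrained minimizer. If the baseline block is counted in their index set, this
is (\ref{main}). With their definitions taken literally it is false for
$\sigma>0$, because the second term in (\ref{marg}) is missing. The term is lost
in steps (A1)--(A2) of their proof, where the unpenalized baseline block is
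dropped. Only the covariance of the estimate of $\bdelta_1$ is affected.

\emph{Remark 3.} Remark 6 of SWJ asserts sign consistency under the additional
condition $p_n=o(n^{\nu/(2+\nu)})$. Together with $m/\sqrt n\to0$, this forces
$\nu>2$. By (\ref{sel}), the right segments are selected for every $\nu>0$ without
that condition.

\heading{3. Two examples}%
Both examples concern a single shift in a mean. Take $q=K=1$, $\bx_i=1$,
$a_1=\lfloor n/2\rfloor$ and $\sigma=1$. Choose
$p_n+1=\lfloor n/\lfloor n^{1/3}\rfloor\rfloor$, so that
$m=\lfloor n^{1/3}\rfloor$ and $c_0=2$ is admissible. With $\nu=1$ and
$\lambda_n=n^{2/5}$, the conditions (\ref{rates}) hold.

\subheading{3.1. The case that the initial estimators are ideal}%
Let $\tilde d_{r_1}=1$ and $\tilde d_r=1/\sqrt m$ for $r\in\cN$. Here
$\cW_{\cA_c}=1/2$, so the printed formula gives limiting variance $2$, whereas
(\ref{marg}) gives $4$. The value $4$ is the one to expect, since the difference
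of two means of $n/2$ observations each has variance $4/n$.

\subheading{3.2. The case that the initial estimators are not uniformly small}%
Let $J$ be independent of the errors and uniformly distributed on the
$\lfloor\sqrt{p_n}\rfloor$ indices $r$ for which $t_r$ is nearest to $n/4$. Modify
the previous example by setting $\tilde d_J=1$. Then
$\max_{r\in\cN}P(\tilde d_r\neq1/\sqrt m)\to0$, so each $\tilde d_r$ with
$r\in\cN$ is $O_p(1/\sqrt m)$, although their maximum is not.

Condition on $J=j_n$, for any sequence of possible values $j_n$. Then
$t_{j_n}/n\to1/4$. The proof of (\ref{main}) does not use $\bdelta_k\neq\bzero$,
so it applies with an extra change of size zero at $t_{j_n}$. By Appendix A.3, the
estimate of the true change then has limiting variance
$(1/4)^{-1}+(1/2)^{-1}=6$. As the sequence $j_n$ is arbitrary, the unconditional
limit is also $N(0,6)$. Hence neither the printed nor the corrected formula
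survives if the maximum is removed from Assumption C3.

\heading{4. Conclusion}%
The limit law of the segmented adaptive LASSO follows from two inequalities
satisfied by every minimizer. One controls the relevant blocks by the irrelevant
ones. The other makes the irrelevant blocks a vanishing fraction of the total
error. The only matrix that is inverted has fixed size, and the rest of the Gram
matrix enters only through a bound on its entries. For this reason the growing
number of segments and their near collinearity require no separate treatment.

\par\vspace{.25in}\noindent\textbf{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\medskip\noindent
Besides the Cram\'er--Wold device and Slutsky's theorem, we use two textbook facts
on independent centered random variables (Billingsley (1995), Theorems 22.4 and
27.2). Kolmogorov's inequality states that
$P(\max_k|Z_1+\cdots+Z_k|\geqslant c)\leqslant c^{-2}\sum_iEZ_i^2$. Lindeberg's
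theorem states that $\sum_iZ_{ni}\to_dN(0,V)$ if $\sum_iEZ_{ni}^2\to V$ and
$\sum_iE[Z_{ni}^2I(|Z_{ni}|>\eta)]\to0$ for every $\eta>0$.

\subheading{A.1. Proof of Lemma 1}%
Taking traces in Assumption C1, we find an $L$ such that any $L+1$ consecutive
terms $\|\bx_i\|^2$ have sum at most $M=L(\mathrm{tr}\,W+1)$. Hence
$\|\bx_i\|^2\leqslant M$ for all $i$ once $n>L$.

(i) Block $(r,r')$ of $G$ is $n^{-1}\sum_{i>\max(t_r,t_{r'})}\bx_i\bx_i^T$, so its
entries are bounded by $M$. Since $t_{r_k}/n\to\tau_k$, Assumption C1 gives
$G_{\cA\cA}\to\cW_\cA$. The limit is positive definite because
\begin{equation}\label{form}
\bv^T\cW_\cA\bv=\sum_{k=0}^K(\tau_{k+1}-\tau_k)\,
(\bv_0+\cdots+\bv_k)^TW(\bv_0+\cdots+\bv_k).
\end{equation}

(ii) The entries of $\bx_\omega$ are bounded and at most $Km$ of them are nonzero.
Thus $\|X^T\bx_\omega\|_\infty/\sqrt n=O(m/\sqrt n)\to0$, and it suffices to treat
$X^T\beps/\sqrt n$. Block $r$ of $X^T\beps$ is $\sum_{i>t_r}\bx_i\varepsilon_i$.
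Kolmogorov's inequality, applied to each of the $q$ coordinates with the sum
running backwards from $i=n$, gives
\[
P\big(\|X^T\beps\|_\infty\geqslant c\sqrt n\big)\leqslant qM\sigma^2/c^2 .
\]
Next, for fixed $\bv$ we have
$\bv^TX_\cA^T\beps/\sqrt n=\sum_ic_{ni}\varepsilon_i$, where
$|c_{ni}|\leqslant C/\sqrt n$ and
$\sum_ic_{ni}^2=\bv^TG_{\cA\cA}\bv\to\bv^T\cW_\cA\bv$. The Lindeberg sum is at
most $C^2E[\varepsilon_1^2I(|\varepsilon_1|>\eta\sqrt n/C)]$, which tends to $0$.
Therefore $\bz_\cA\to_dN(\bzero,\sigma^2\cW_\cA)$. \hfill$\Box$

\subheading{A.2. Proof of Theorem 1}%
Put $w_0=0$ and $w_r=\lambda_n/(\sqrt n\,|\tilde\bd_r|^\nu)$ for $r\geqslant1$. By
Assumption C3, (\ref{np}) and (\ref{rates}),
\[
\alpha_n:=\max_{r\in\cA}w_r\to_p0,\qquad
\gamma_n:=\min_{r\in\cN}w_r
=\frac{\lambda_nm^{\nu/2}}{\sqrt n}
\Big(\sqrt m\max_{r\in\cN}|\tilde\bd_r|\Big)^{-\nu}\to_p\infty .
\]
The vector $\bu=\sqrt n(\breve\btheta-\btheta^*)$ minimizes
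\[
V(\bv)=Q\Big(\btheta^*+\frac{\bv}{\sqrt n}\Big)-Q(\btheta^*)
=\bv^TG\bv-2\bz^T\bv
+\sum_rw_r\big(|\sqrt n\btheta^*_r+\bv_r|-|\sqrt n\btheta^*_r|\big).
\]

\noindent\emph{Step 1.} Moving one coordinate of block $r$ by $h$ changes the
penalty by at most $w_r|h|$. At a minimizer, the gradient of the quadratic part
must therefore satisfy
\begin{equation}\label{foc}
2\|(G\bu-\bz)_r\|_\infty\leqslant w_r .
\end{equation}
Now $G_{\cA\cA}\bu_\cA-\bz_\cA=(G\bu-\bz)_\cA-G_{\cA\cN}\bu_\cN$. Each of the
$q(K+1)$ entries of this vector is at most $\alpha_n+M|\bu_\cN|$ in absolute
value. Since $G_{\cA\cA}^{-1}$ converges, for large $n$
\begin{equation}\label{one}
|\bu_\cA-G_{\cA\cA}^{-1}\bz_\cA|\leqslant C(\alpha_n+|\bu_\cN|).
\end{equation}

\noindent\emph{Step 2.} Since $\bu^TG\bu\geqslant0$ and $\btheta^*_\cN=\bzero$,
\[
0=V(\bzero)\geqslant V(\bu)\geqslant
-2\|\bz\|_\infty|\bu|-\alpha_n|\bu_\cA|+\gamma_n|\bu_\cN| .
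\]
By Lemma 1(ii), it follows that
\begin{equation}\label{two}
|\bu_\cN|\leqslant\frac{2\|\bz\|_\infty+\alpha_n}{\gamma_n}\,|\bu|
=o_p(1)\,|\bu| .
\end{equation}
(If $\gamma_n=\infty$, then $\bu_\cN=\bzero$ and this is trivial.)

By (\ref{one}), $|\bu|\leqslant O_p(1)+(C+1)|\bu_\cN|$. Inserting this in
(\ref{two}) gives $(1-o_p(1))|\bu_\cN|\leqslant o_p(1)$, so $|\bu_\cN|\to_p0$.
Returning to (\ref{one}) and using Lemma 1, we obtain
\[
\bu_\cA=G_{\cA\cA}^{-1}\bz_\cA+o_p(1)\to_dN(\bzero,\sigma^2\cW_\cA^{-1}).
\]

If $\btheta_0$ is held at $\bbeta$, then $\bu_0=\bzero$. Delete block $0$ from
$\bu$, $\bz$ and $G$. The same lines then apply with $\cA_c$ in place of $\cA$,
since $\cW_{\cA_c}$ is a principal submatrix of $\cW_\cA$ and so is positive
definite. \hfill$\Box$

\subheading{A.3. Proof of Corollary 1}%
Let $\bv\sim N(\bzero,\cW_\cA^{-1})$, whose density is proportional to
$\exp(-\bv^T\cW_\cA\bv/2)$. By (\ref{form}), the sums
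$\bxi_k=\bv_0+\cdots+\bv_k$ are independent, with laws
$N(\bzero,W^{-1}/(\tau_{k+1}-\tau_k))$. Hence the limit law of $\bu_{\cA_c}$ is
that of
\[
\sigma\,(\bxi_1-\bxi_0,\ \bxi_2-\bxi_1,\ \ldots,\ \bxi_K-\bxi_{K-1}).
\]
Setting $\bv_0=\bzero$ in (\ref{form}) shows in the same way that
$(\bxi_1,\bxi_2-\bxi_1,\ldots,\bxi_K-\bxi_{K-1})$ has covariance
$\cW_{\cA_c}^{-1}$. The independent term $\bxi_0$ adds $W^{-1}/\tau_1$ to the
first diagonal block, which proves (\ref{marg}).

For (\ref{sel}) we argue as Zou (2006) does in fixed dimension. Suppose that
$\breve\btheta_r\neq\bzero$ for some $r\in\cN$. The penalty is differentiable in a
nonzero coordinate of this block, so equality holds in (\ref{foc}). Then
\[
\gamma_n\leqslant2\|G\bu-\bz\|_\infty\leqslant2M|\bu|+2\|\bz\|_\infty .
\]
The right side is $O_p(1)$ by Appendix A.2, while $\gamma_n\to_p\infty$, so this
event has probability tending to $0$. Finally,
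$\breve\btheta_{r_k}\to_p\bdelta_k\neq\bzero$ for $k=1,\ldots,K$. \hfill$\Box$

\par\vspace{.25in}\noindent\textbf{References}

\begin{description}

\item Billingsley, P. (1995). \emph{Probability and Measure}, 3rd ed., New York:
Wiley.

\item Cs\"org\H{o}, M., and Horv\'ath, L. (1997). \emph{Limit Theorems in
Change-Point Analysis}, Chichester: Wiley.

\item Fan, J., Xue, L., and Zou, H. (2014). Strong Oracle Optimality of Folded
Concave Penalized Estimation, \emph{The Annals of Statistics}, 42, 819--849.

\item Harchaoui, Z., and L\'evy-Leduc, C. (2008). Catching Change-Points with
Lasso, \emph{Advances in Neural Information Processing Systems}, 20.

\item Huang, J., Ma, S., and Zhang, C.-H. (2008). Adaptive Lasso for Sparse
High-Dimensional Regression Models, \emph{Statistica Sinica}, 18, 1603--1618.

\item Jin, B., Shi, X., and Wu, Y. (2013). A Novel and Fast Methodology for
Simultaneous Multiple Structural Break Estimation and Variable Selection for
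Nonstationary Time Series Models, \emph{Statistics and Computing}, 23, 221--231.

\item Knight, K., and Fu, W. (2000). Asymptotics for Lasso-Type Estimators,
\emph{The Annals of Statistics}, 28, 1356--1378.

\item Li, J., and Jin, B. (2018). Multi-Threshold Accelerated Failure Time Model,
\emph{The Annals of Statistics}, 46, 2657--2682.

\item Qian, J., and Su, L. (2016). Shrinkage Estimation of Regression Models with
Multiple Structural Changes, \emph{Econometric Theory}, 32, 1376--1433.

\item Shi, X., Wu, Y., and Jin, B. (2011). A Novel Approach for Fast Detection of
Multiple Change Points in Linear Models, arXiv:1101.4185.

\item van de Geer, S., B\"uhlmann, P., Ritov, Y., and Dezeure, R. (2014). On
Asymptotically Optimal Confidence Regions and Tests for High-Dimensional Models,
\emph{The Annals of Statistics}, 42, 1166--1202.

\item van de Geer, S., B\"uhlmann, P., and Zhou, S. (2011). The Adaptive and the
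Thresholded Lasso for Potentially Misspecified Models (and a Lower Bound for the
Lasso), \emph{Electronic Journal of Statistics}, 5, 688--749; arXiv:1001.5176.

\item Wainwright, M.J. (2009). Sharp Thresholds for High-Dimensional and Noisy
Sparsity Recovery Using $\ell_1$-Constrained Quadratic Programming (Lasso),
\emph{IEEE Transactions on Information Theory}, 55, 2183--2202.

\item Zhou, S., van de Geer, S., and B\"uhlmann, P. (2009). Adaptive Lasso for
High Dimensional Regression and Gaussian Graphical Modeling, arXiv:0903.2515.

\item Zou, H. (2006). The Adaptive Lasso and Its Oracle Properties, \emph{Journal
of the American Statistical Association}, 101, 1418--1429.

\end{description}
\end{document}
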